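# Optimal Computation of U-statistics over a Gossip Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to logarithmic factors, the communication needed to compute a U-statistic to a given accuracy on any weighted network and for any placement of the data. The answer is an explicit function of the cuts of the network. The optimal root mean square error decays as $1/t$, and the rate $1/\sqrt t$ of existing gossip algorithms is shown to be the price of their bounded memory. We give a local algorithm, $M$-*gossip*, which is optimal on expanders, and a scheduled algorithm, $Z$-*gossip*, whose load is nearly optimal on every network. For large local samples the lower bound holds for arbitrary encodings of the messages.

**Keywords:** Gossip algorithm, U-statistics, Lower bounds, Sparse grids, Interchange process.

## 1. INTRODUCTION

A *gossip algorithm* lets the vertices of a network compute a function of their joint data through exchanges between neighbors at random times. For an average it suffices to exchange running estimates, and the cost is well understood, see Boyd et al. (2006). For an average over *pairs* of observations, the observations themselves must travel and meet. This paper asks how much traffic that requires.

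Let $Z_1,\dots,Z_N$ be $N\ge2$ observations spread over $n\ge3$ vertices. Vertex $v$ holds $N_v$ of them, and $p_v=N_v/N$. The classical case is $N_v=1$. Given a symmetric kernel $h$ with $|h|\le1$, every vertex has to estimate

$$U_N=\binom N2^{-1}\sum_{x<y}h(Z_x,Z_y)\tag{1}$$

with root mean square error at most $\epsilon$. We consider the whole range $1/N\le\epsilon\le1$, because the accuracy required depends on the statistic:

- *Non-degenerate statistics*, such as Kendall's rank correlation, fluctuate at the scale $N^{-1/2}$.
- *Degenerate statistics*, such as kernel two-sample statistics under the null hypothesis (Gretton et al. (2012)), fluctuate at the scale $1/N$.

Pelckmans and Suykens (2009) introduced the problem. Their algorithm $U2$-gossip moves two copies of each observation by random swaps and has error $O(1/\sqrt t)$ after $t$ iterations. They asked for matching lower bounds. Colin et al. (2015) combined swaps with averaging in the algorithm GoSta and bounded its bias by $O(1/t)$. Colin et al. (2026) added variance bounds, as well as a lower bound for pairwise *optimization*. Vogel et al. (2019) studied how repartitioning the data among workers reduces the variance.

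Two results from other fields are close to ours. Hu et al. (2021) found the optimal load for enumerating a full Cartesian product on a tree network. Gopalan et al. (2025) showed that two parties can estimate the mean of a kernel by exchanging $O(1/\epsilon)$ samples instead of $O(1/\epsilon^2)$, and that this is optimal for the inner product kernel. We know of no earlier result that determines the cost of estimating (1) on a general network.

Let $a(S)$ be the total rate of the edges leaving a set $S$ of vertices, and let $a_*=\min_Sa(S)$. For a probability vector $w$ on the vertices, define

$$\delta(w)=\max_S\frac{|w(S)-p(S)|}{a(S)},\qquad \Lambda(w)^2=\max_{\mathcal S}\sum_{S\in\mathcal S}\frac{w(S)^2}{a(S)^2},\tag{2}$$

where $\mathcal S$ ranges over families of disjoint sets with $w(S)\le1/2$. Put

$$K(\epsilon)=\inf_w\left\{N\delta(w)+\frac{\Lambda(w)}{\epsilon}\right\}.\tag{3}$$

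The first term is the cost of moving the data from $p$ to $w$. To read the second, note that about $m=\tau a(S)$ observations cross the boundary of $S$ in time $\tau$. They form $m^2$ pairs, which estimate the contribution of $S$ to within $w(S)/m$, and the errors of disjoint sets add in squares.

The *load* of an algorithm is its traffic across a cut divided by the rate of that cut, maximized over cuts (Section 2). Our main result, Theorems 2 and 3, is that the least load $\tau^*(\epsilon)$ needed for accuracy $\epsilon$ satisfies

$$c\Big(K(\epsilon)+\frac1{a_*}\Big)\le\tau^*(\epsilon)+\frac1{a_*}\le C\Big(K(\epsilon)+\frac1{a_*}\Big)\log^7\frac n\epsilon\tag{4}$$

on every network and for every placement of the data. Here $1/a_*$ is the mean wait for one exchange across the weakest cut. The same bounds hold for the running time, with an additive latency in the upper bound that does not depend on $N$ or $\epsilon$ apart from the logarithms. For example, with one observation per vertex of a planar grid, accuracy $1/n$ takes time $\sqrt n$ up to logarithms. Any algorithm with bounded memory needs time of order $n$ there.

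We use the following notation. The network $G=(V,E)$ is connected and undirected, with edge rates $a_e>0$, and $S$ is always a nonempty proper subset of $V$. Let $\Delta=\max_va(\{v\})$ and $\Phi=\min_{|S|\le n/2}a(S)/|S|$. The weighted Laplacian $L$ has eigenvalues $0=\rho_1<\rho_2\le\dots\le\rho_n$, and $\|L^+\|_F^2=\sum_{k\ge2}\rho_k^{-2}$. Let $H_{xy}=h(Z_x,Z_y)$ for $x\ne y$ and $H_{xx}=0$. Write $H(\alpha,\beta)=\alpha^TH\beta$, let $e_x$ be the $x$th unit vector, and let $\mu=1_N/N$. Then $U_N=\frac N{N-1}H(\mu,\mu)$. The letters $c,C$ denote positive universal constants that may change from line to line.

Section 2 describes the model. Section 3 analyzes the two algorithms. Section 4 proves the lower bounds and evaluates $K(\epsilon)$ on some networks, and Section 5 concludes.

## 2. ASYNCHRONOUS TIME MODEL

Every edge $e$ carries an independent Poisson clock of rate $a_e$. This includes the model of Boyd et al. (2006), in which each vertex wakes up at rate one and calls a random neighbor. In that model, time $\tau$ corresponds to about $t=n\tau$ iterations. Vertices can read the elapsed time, but they need not know the number of iterations.

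When an edge rings, each endpoint may send the other one observation, with its index, and one real number. Observations can be stored and copied. Except in Subsection 4.2 they are *opaque*: the only way to learn about the data is to evaluate $H_{xy}$ at a vertex holding both $Z_x$ and $Z_y$. Both $U2$-gossip and GoSta treat observations in this way.

An algorithm has *accuracy* $\epsilon$ if the estimate $\hat U$ of each vertex satisfies $\mathbb E(\hat U-U_N)^2\le\epsilon^2$ for every symmetric $H$ with zero diagonal and entries in $[-1,1]$. The expectation is over the clocks and coins.

Let $T_S$ count the transmissions of observations between $S$ and its complement. The algorithm has *load* at most $\tau$ if

$$\mathbb E\,T_S^2\le\tau^2a(S)^2\quad\text{for all }S\text{ and }H.\tag{5}$$

An algorithm that runs for time $\tau\ge1/a_*$ has load at most $3\tau$, because $T_S$ is at most twice a Poisson variable of mean $\tau a(S)\ge1$. Lower bounds on the load are therefore also lower bounds on the time.

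## 3. GOSSIP ALGORITHMS FOR U-STATISTICS

### 3.1 Computing $U_N$ by random swaps

In this subsection $N_v=1$, so $N=n$. We keep the two traveling registers of $U2$-gossip, but each vertex remembers what it has seen. The algorithm uses no knowledge of the topology.

**Algorithm 1. $M$-gossip**

**Require:** A duration $\tau$. Each vertex puts its observation in both of its registers.

1. During $[0,2\tau]$, the endpoints of a ringing edge swap either their first or their second registers, according to a fair coin.
2. Vertex $v$ keeps a copy of each observation it holds during $[\tau,2\tau]$. Let $\alpha_v(x)$ and $\beta_v(x)$ be the fractions of this period that $Z_x$ spends in its first and second register. At time $2\tau$ it sets $z_v=\frac n{n-1}H(\alpha_v,\beta_v)$.
3. During $[2\tau,3\tau]$, the endpoints of a ringing edge replace their values $z$ by their mean.

Let $\bar z$ be the mean of the $z_v$, which step 3 preserves. Put $\Pi=I_n-\frac1n1_n1_n^T$ and $\tilde H=\Pi H\Pi$.

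**Proposition 1. (Cancellation).** One has $\bar z-U_N=\frac1{n-1}\sum_v\alpha_v^T\tilde H\beta_v$.

*Proof:* Swaps conserve the observations, so $\sum_v\alpha_v=\sum_v\beta_v=n\mu$. Expand $H(\alpha_v,\beta_v)$ using $\alpha_v=\mu+\Pi\alpha_v$ and $\beta_v=\mu+\Pi\beta_v$. The two linear terms sum to zero over $v$. □

The same cancellation is known for random partitions of the data, see Vogel et al. (2019). Here it makes the error a product of two fluctuations, each of order $\tau^{-1/2}$.

**Lemma 1. (Stationary error).** If the two families of registers start from independent uniform permutations, then

$$\mathbb E(\bar z-U_N)^2=\frac{\|M\|_F^2\|\tilde H\|_F^2}{(n-1)^4}\le\frac{54\|L^+\|_F^2}{n^2\tau^2},\qquad M=\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau e^{-|s-s'|L/2}\,\Pi\,ds\,ds'.\tag{6}$$

*Proof:* The two families are independent interchange processes with rates $a_e/2$. Let $\sigma_s(u)$ be the index in the first register of $u$ at time $s$. Since $\sigma_s$ is uniform,

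$$\mathbb E\big[\Pi e_{\sigma_s(u)}e_{\sigma_s(u')}^T\Pi\big]=\Pi_{uu'}\,\frac{\Pi}{n-1}.$$

For $s'\ge s$ one has $\sigma_{s'}(v)=\sigma_s(u')$, where $u'$ is independent of $\sigma_s$ and has law $e^{-(s'-s)L/2}e_v$. Hence $\mathbb E[\Pi\alpha_u\alpha_v^T\Pi]=M_{uv}\Pi/(n-1)$, and likewise for $\beta$. Squaring the identity of Proposition 1 gives the equality in (6).

The nonzero eigenvalues of $M$ are at most $4/(\rho_k\tau)$ for $k\ge2$. The inequality follows from $\|\tilde H\|_F^2\le n(n-1)$ and $n\ge3$. □

**Theorem 1. (Convergence of $M$-gossip).** At time $3\tau$, every vertex $v$ satisfies

$$\sqrt{\mathbb E(z_v-U_N)^2}\le\frac{8\|L^+\|_F}{n\tau}+10\sqrt n\,e^{-\rho_2\tau/4}.\tag{7}$$

*Proof:* By Proposition 1, $(\bar z-U_N)^2$ is $n^2/(n-1)^2$ times an average of products of two entries of $\tilde H$. Each product is at most $16$ in absolute value. It involves one pair $(\sigma_s(u),\sigma_{s'}(v))$ with $s,s'\ge\tau$ from each family of registers. As in Lemma 1, such a pair is the content of at most two registers at time $\min(s,s')$.

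The interchange process has the same spectral gap as a single walker (Caputo et al. (2010)), here $\rho_2/2$. Tracing two registers backwards therefore gives a reversible chain with gap at least $\rho_2/2$ on fewer than $n^2$ states. Thus each pair is within total variation distance $\frac n2e^{-\rho_2\tau/2}$ of its stationary law, and $\mathbb E(\bar z-U_N)^2$ exceeds the value in (6) by at most $72ne^{-\rho_2\tau/2}$.

In step 3, a ring of the edge $uv$ decreases $\|z-\bar z1_n\|^2$ by $(z_u-z_v)^2/2$. The expectation of this norm squared thus decays at rate at least $\rho_2/2$, from an initial value of at most $9n/4$. The triangle inequality gives (7). □

Since $\|L^+\|_F\le\sqrt n/\rho_2$, accuracy $\epsilon\ge1/n$ is reached in time $O\big(\rho_2^{-1}(\log n+1/(\epsilon\sqrt n))\big)$.

### 3.2 Computing $U_N$ with nearly optimal load

We return to general $N_v$. The second algorithm follows a schedule that all vertices derive from $G$, the numbers $N_v$, $\epsilon$ and a shared random seed. The schedule does not depend on the data.

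Choose the unit of time so that $a_e\ge1$ for all edges, and put

$$\lambda=\log(n/\epsilon),\qquad D=\min\{n,\Delta/\Phi\}.$$

We first collect known facts on routing. A *request* asks to send one observation from one vertex to another.

**Proposition 2. (Routing).** There is a tree $\mathcal T$ with leaf set $V$ and diameter $O(\log n)$ with the following property. Let $\kappa\ge1$, and suppose that every set $S$ cut off by an edge of $\mathcal T$ separates at most $\kappa a(S)$ of the given requests. Then all requests can be served along simple paths of $G$ in $O(\kappa\log^3n+D\log n)$ steps. Each edge $e$ is used at most $\lfloor a_e\rfloor$ times per step and $O(\kappa a_e\log^3n)$ times in total.

*Proof:* Räcke (2002) constructs such a tree for which the hypothesis yields a fractional routing with flow $O(\kappa a_e\log^3n)$ on each edge. By the shortening lemma and the bound on the flow number in Kolman and Scheideler (2006), doubling the congestion allows paths of $O((\Delta/\Phi)\log n)$ edges. We may take these paths to be simple.

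Randomized rounding (Raghavan and Thompson (1987)) selects one path per request with the same order of congestion. Replace each $e$ by $\lfloor a_e\rfloor$ parallel edges and spread its paths evenly over them. Leighton et al. (1994) give a schedule whose length is of the order of congestion plus maximal path length. □

Fix $w$ with $N\delta(w)+\Lambda(w)/\epsilon\le K(\epsilon)+1$. Root $\mathcal T$ at a node, possibly a leaf, whose removal leaves components of $w$-mass at most $1/2$. Call the set of vertices below a tree edge a *cluster*. Clusters of equal depth are disjoint, so

$$\Psi:=\sum_{\text{clusters }S}\frac{w(S)^2}{a(S)^2}\le C\Lambda(w)^2\log n.\tag{8}$$

The next lemma decides which fraction $\pi_v$ of the kernel evaluations is made at $v$.

**Lemma 2. (Division of work).** There is a probability vector $\pi$ with the same support as $w$ such that $\sum_{v:w_v>0}w_v^2/\pi_v\le2$, and $\pi(S)\le2\Psi a(S)^2$ for every cluster $S$.

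*Proof:* If $\Psi=0$, take $\pi=w$. Otherwise let

$$g_v=1+\frac1\Psi\sum_{\text{clusters }S\ni v}\frac{w(S)}{a(S)^2}.$$

Then $\sum_vw_vg_v=2$, so $\gamma=\sum_vw_v/g_v$ lies in $[1/2,1]$ by Jensen's inequality. Put $\pi_v=w_v/(\gamma g_v)$. The sum in the statement equals $2\gamma\le2$. The second claim follows from $g_v\ge w(S)/(\Psi a(S)^2)$ for $v\in S$. □

Order the vertices by a depth-first traversal of $\mathcal T$. Divide $[0,1)$, in this order, into half-open intervals $I_v$ of length $\pi_v$. Every cluster $S$ then corresponds to an interval $I_S$. Let $f=w_v/\pi_v$ on $I_v$, so that $\int f=1$ and $\int f^2\le2$.

Divide $[0,1)$ also into $N$ consecutive half-open *slots* of $f$-mass $1/N$. A slot is *owned* by the vertex whose interval contains its left endpoint. The number of slots owned by a cluster $S$ differs from $Nw(S)$ by at most one.

Match observations to slots from the bottom of the tree upwards, matching as many as possible inside each cluster. The number of observations whose initial vertex and owner are separated by $S$ is then the surplus or deficit of $S$, which is at most

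$$N\delta(w)a(S)+1.\tag{9}$$

For $X\in[0,1)$, let $\iota(X)$ be the index of the observation matched to the slot containing $X$.

**Algorithm 2. $Z$-gossip**

**Require:** The least integer $\ell\ge1$ with $(12\ell+8)2^{-\ell}\le\epsilon^2/8$.

1. For $0\le i\le\ell$ and $k\in\{0,1\}^i$, let $J_{i,k}$ be the dyadic interval with leading binary digits $k$, and let $W_{i,k}=\int_{J_{i,k}}f$. Draw *sample points* $X_{i,k},Y_{i,k}\in J_{i,k}$ with density $f/W_{i,k}$, all independently. Put
$$\alpha_i=\sum_kW_{i,k}e_{\iota(X_{i,k})},\qquad\beta_i=\sum_kW_{i,k}e_{\iota(Y_{i,k})}.$$
2. The quantity to be computed is
$$\hat\theta=\sum_{i+j=\ell}H(\alpha_i,\beta_j)-\sum_{i+j=\ell-1}H(\alpha_i,\beta_j).\tag{10}$$
For $i\ge j$, place the pair $(X_{i,k},Y_{j,l})$ at the point with binary expansion
$$0.\,k_1\cdots k_{i-j}\;k_{i-j+1}l_1\;k_{i-j+2}l_2\cdots k_il_j,\tag{11}$$
called its *cell*. For $i<j$, exchange the roles of $k$ and $l$. A pair is assigned to the vertex whose interval contains its cell.
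3. Send each sampled observation to its owner, and from there to all vertices that need it.
4. Evaluate the pairs and add up (10) along a shortest-path tree. Distribute $\frac N{N-1}\hat\theta$, truncated to $[-1,1]$.

Formula (10) is the sparse grid rule of Smolyak (1963) applied to stratified samples; see also Haji-Ali et al. (2016). The interleaving in (11) is the Z-order of Morton (1966). We show that together they let every interval evaluate its pairs while exchanging only about the square root of their number.

**Lemma 3. (Error of $Z$-gossip).** One has $\mathbb E(\hat\theta-H(\mu,\mu))^2\le(12\ell+8)2^{-\ell}$.

*Proof:* The vectors $\xi_i=\alpha_i-\mu$ and $\eta_j=\beta_j-\mu$ are independent and centered. The linear terms in (10) telescope, leaving

$$\hat\theta-H(\mu,\mu)=H(\xi_\ell,\mu)+H(\mu,\eta_\ell)+\sum_{i+j=\ell}H(\xi_i,\eta_j)-\sum_{i+j=\ell-1}H(\xi_i,\eta_j).$$

The terms on the right are orthogonal in $L^2$. By Cauchy–Schwarz, $\sum_kW_{i,k}^2\le2^{-i}\int f^2\le2^{1-i}$.

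Now $H(\xi_i,\eta_j)$ is the sum over $k,l$ of $W_{i,k}W_{j,l}$ times the doubly centered version of $H_{\iota(X_{i,k})\iota(Y_{j,l})}$. These doubly centered variables are orthogonal and have second moments at most one. Hence $\mathbb EH(\xi_i,\eta_j)^2\le2^{2-i-j}$. Similarly, each linear term has second moment at most $2^{1-\ell}$. Summing proves the claim. □

Say that an interval $I$ *detaches* a sample point if the point and its cells are neither all inside $I$ nor all outside $I$.

**Lemma 4. (Locality).** In each term $H(\alpha_i,\beta_j)$ of (10), a half-open interval $I\subseteq[0,1)$ detaches at most $C(1+\sqrt{2^\ell|I|})$ sample points.

*Proof:* Assume $i\ge j$. Let $s\ge0$ be the least integer with $4^s\ge2^{i+j}|I|$. It suffices to prove a bound $C2^s$. A detached point either lies in $I$ or has a cell in $I$. The cells in $I$ are at most $4^s$ consecutive multiples of $2^{-i-j}$, so at most two different strings remain when their last $2s$ digits are deleted.

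At most $s$ of the deleted digits belong to $l$. Thus at most $2^{s+1}$ points $Y_{j,l}$ have a cell in $I$. At most $2^j|I|+2\le2^s+2$ of them lie in $I$, since $j\le(i+j)/2$ and $|I|\le\sqrt{|I|}$.

A point $X_{i,k}$ lies, with all its cells, in the dyadic interval with digits $k_1\cdots k_{i-j}$. At most two such intervals meet both $I$ and its complement. So at most $2^{j+1}$ points $X_{i,k}$ are detached, which suffices if $j\le s$.

If $j>s$, exactly $s$ of the deleted digits belong to $k$. Then at most $2^{s+1}$ points $X_{i,k}$ have a cell in $I$, and at most $2^i|I|+2\le4^s2^{-j}+2\le2^s+2$ lie in $I$. □

**Theorem 2. (Cost of $Z$-gossip).**

(i) If $a_e\ge1$ for all edges, $Z$-gossip attains accuracy $\epsilon$ with load at most $C(K(\epsilon)+1)\lambda^6$ and in time at most $C(K(\epsilon)+D)\lambda^7$.

(ii) For arbitrary rates, accuracy $\epsilon$ can be attained with load at most $C(K(\epsilon)+1/a_*)\lambda^7$.

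*Proof:* (i) Put $\kappa=C(K(\epsilon)+1)\lambda^2$. By (9), the requests that bring the sampled observations to their owners satisfy the hypothesis of Proposition 2.

Call the owner of an observation, together with the vertices that need it, its *terminals*. Suppose that a cluster $S$ separates two terminals of an observation. Then either its slot contains an endpoint of $I_S$, which happens for at most two observations, or $I_S$ detaches a sample point in its slot. Note that $\ell\le C\lambda$ and $2^\ell\le C\lambda/\epsilon^2$. By Lemmas 2 and 4, inequality (8) and $a(S)\ge1$, the number of such observations is at most

$$2+C(2\ell+1)\big(1+\sqrt{2^{\ell+1}\Psi}\,a(S)\big)\le\kappa a(S)/2.$$

List the terminals of an observation as $u_0,\dots,u_{m-1}$, in the cyclic order of the traversal and starting at the owner. For $r=\lceil\log_2n\rceil-1,\dots,0$, in phase $r$, let $u_i$ send the observation to $u_{i+2^r}$ whenever $2^{r+1}$ divides $i$ and $i+2^r<m$. This reaches all terminals.

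Within one phase, the requests for one observation span disjoint arcs of the cyclic order. A cluster is itself an arc. It therefore separates at most two of these requests, and none unless it separates two terminals. So Proposition 2 applies to each of the $O(\log n)$ phases, which gives the bound on the load.

The diameter of $G$ is $O(D\log n)$, by Proposition 2's bound on path lengths. Including step 4, there are thus $O(\kappa\lambda^4+D\lambda^2)$ steps and $O(2^\ell n^2)$ transmissions. Give each step a time window of length $C\lambda$. The clock of $e$ is a superposition of $\lfloor a_e\rfloor$ clocks of rate at least one. By a union bound, all transmissions take place in their windows with probability at least $1-\epsilon^2/8$.

All outputs are kept in $[-1,1]$, so a failure contributes at most $\epsilon^2/2$ to the mean square error. By Lemma 3 and $N/(N-1)\le2$, the remaining contribution is at most $\epsilon^2/2$.

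(ii) Multiply all rates by $C(\log n)/a_*$, which divides both $K$ and the load by that factor. The minimum cut is now $C\log n$. By Karger (1999), rounding the rates randomly to adjacent integers then preserves all cuts within a factor two with positive probability. Such a rounding changes $K$ and the load by at most a factor two. Apply (i) to the rounded network, letting each transmission wait for its edge to ring. □

**Proposition 3. (Higher orders).** Theorem 2 holds for kernels with any fixed number $r\ge2$ of arguments, with the same $K(\epsilon)$. The constant $C$ and the exponents of $\lambda$ then depend on $r$.

*Proof:* Regard $H$ as an $r$-linear form that vanishes on tuples with a repeated index. Then $U_N$ is a bounded multiple of $H(\mu,\dots,\mu)$. Take $r$ independent sample sequences $\alpha^1,\dots,\alpha^r$, put $\alpha^q_{-1}=0$ and $|i|=i_1+\dots+i_r$, and replace (10) by

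$$\sum_{|i|\le\ell}H(\alpha^1_{i_1}-\alpha^1_{i_1-1},\dots,\alpha^r_{i_r}-\alpha^r_{i_r-1})=\sum_{\ell-r<|i|\le\ell}(-1)^{\ell-|i|}\binom{r-1}{\ell-|i|}H(\alpha^1_{i_1},\dots,\alpha^r_{i_r}).$$

Substitute $\alpha=\mu+\xi$ on the left. The error is a sum, over nonempty sets of arguments, of the analogous expression with $\xi$ in those arguments and $\mu$ in the others. Expand each as on the right. The argument of Lemma 3 then gives mean square error $O(\ell^{r-1}2^{-\ell})$.

It remains to define the cells. If some $i_q\ge|i|/2$, use (11), with the digits of argument $q$ as $k$ and all other digits as $l$. The proof of Lemma 4 applies, with an extra factor $r$.

Otherwise, list the digits argument by argument, and pair the digits in places $m$ and $m+\lceil|i|/2\rceil$. Paired digits belong to different arguments. Write the unpaired digit first, if there is one, and then the pairs. Each argument now has at most $s$ of the last $2s$ digits, and at most $2^{|i|/2}$ sample points. The count for the points $Y_{j,l}$ in Lemma 4 therefore applies to every argument. The rest of the proof is unchanged. □

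## 4. LOWER BOUNDS

### 4.1 Opaque observations

Fix an algorithm with accuracy $\epsilon\ge1/N$. The *transcript* consists of the clocks, the coins and all evaluated entries of $H$. The proofs remain valid if the transcript is announced to every vertex for free.

We use the following *experiment*. Let $B$ be a set of $\nu\ge N/3$ observations, and let $\mathcal A$ be a family of disjoint nonempty *classes* of observations outside $B$. Independently for each class $A$, draw $\vartheta_A$ uniformly from $[0,1]$, and then independent Bernoulli$(\vartheta_A)$ variables $\zeta_{A,y}$ for $y\in B$. Put $H_{xy}=H_{yx}=\zeta_{A,y}$ for $x\in A$ and $y\in B$, and let all other entries be zero.

Let $d_A$ be the number of variables $\zeta_{A,y}$ that the algorithm reveals. Define

$$q_A=6\,\mathbb E[\vartheta_A(1-\vartheta_A)\mid\text{transcript}],\qquad\text{so that}\quad0\le q_A\le\tfrac32,\quad\mathbb Eq_A=1.\tag{12}$$

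**Lemma 5. (Unseen entries).** In every experiment,

$$\sum_{A}\frac{|A|^2}{N^2}\,\mathbb E\frac{q_A}{d_A+2}\le14\epsilon^2+\frac3N\sum_{A}\frac{|A|^2}{N^2}.\tag{13}$$

*Proof:* The likelihood of the transcript factorizes over the classes, even though the evaluations are chosen adaptively. Given the transcript, the classes are therefore independent. Each $\vartheta_A$ has a Beta law whose parameters add up to $d_A+2$, and hence has variance $q_A/(6(d_A+2))$. The conditional variance of $R_A=\sum_y\zeta_{A,y}$ is

$$(\nu-d_A)\frac{q_A}6+(\nu-d_A)^2\frac{q_A}{6(d_A+2)}=\frac{q_A(\nu+2)^2}6\Big(\frac1{d_A+2}-\frac1{\nu+2}\Big).$$

We have $U_N=\frac2{N(N-1)}\sum_A|A|R_A$, and its expected conditional variance is at most $\epsilon^2$. Using $\nu\ge N/3$ and $\mathbb Eq_A=1$ gives (13). □

If all classes are singletons, (13) and $\epsilon\ge1/N$ give

$$\frac1{N^2}\sum_x\mathbb E\frac{q_x}{d_x+2}\le17\epsilon^2.\tag{14}$$

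**Corollary 1. (Bounded memory).** Let $N_v=1$. If no vertex ever holds more than $s$ observations and the expected number of exchanges is at most $t$, then $st+n\ge1/(204\epsilon^2)$.

*Proof:* Take $\lceil n/2\rceil$ singleton classes. An exchange creates at most $2s$ new pairs, so $\mathbb E\sum_xq_x(d_x+2)\le3(st+n)$. By Cauchy–Schwarz and (14),

$$n^2/4\le\Big(\sum_x\mathbb Eq_x\Big)^2\le17\epsilon^2n^2\cdot3(st+n).\qquad\square$$

Thus $U2$-gossip, GoSta and every other algorithm with $s$ registers per vertex have error at least $c/\sqrt{st}$ for $n\le t\le cn^2/s$. This gives the lower bound on the rate in $t$ that Pelckmans and Suykens (2009) asked for.

We now allow unlimited memory. Suppose that the load is at most $\tau$, where $\tau\ge1/a_*$, and put $m_S=\tau a(S)\ge1$. Call $S$ *heavy* if $Np(S)\ge12m_S$, and *light* otherwise.

**Lemma 6. (Heavy sets).** Every family $\mathcal S$ of disjoint heavy sets with $p(S)\le2/3$ satisfies $\sum_{S\in\mathcal S}p(S)^2/m_S^2\le C\epsilon^2$.

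*Proof:* Among three or more disjoint groups of sets, the two of least mass have total mass at most $2/3$. By repeated merging, $\mathcal S$ splits into at most two families of mass at most $2/3$ each. It suffices to treat one of them.

Let $B$ consist of the observations held outside its sets. In each $S$, form $k_S=\lceil6m_S\rceil\le7m_S$ classes of size $\lfloor Np(S)/k_S\rfloor\ge Np(S)/(2k_S)$. Call a class in $S$ *good* if none of its members is ever sent out of $S$ and $T_S\le6m_S$. A good class meets members of $B$ only inside $S$, so it has $d_A\le6m_S$.

Since $\mathbb ET_S\le m_S$, the expected number of classes in $S$ that are not good is at most $m_S+k_S/6\le k_S/3$. By (12), the sum of $q_A$ over the good classes in $S$ has expectation at least $k_S/2$. Hence $S$ contributes at least

$$\frac{p(S)^2}{4k_S^2}\cdot\frac{k_S}2\cdot\frac1{8m_S}\ge\frac{p(S)^2}{448\,m_S^2}$$

to the left side of (13).

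Put $Q^2=\sum_Sp(S)^2/m_S^2$. The last term of (13) is at most $\frac1{2N}\sum_Sp(S)^2/m_S\le\epsilon Q/2$, by Cauchy–Schwarz. So $Q^2/448\le14\epsilon^2+\epsilon Q/2$, which gives $Q\le C\epsilon$. □

A light set has time to export a constant fraction of its data, or all of it. To handle light sets we read the vector $w$ off the algorithm itself.

**Theorem 3. (Lower bound on every network).** If an algorithm has accuracy $\epsilon\ge1/N$ and load at most $\tau$, where $\tau\ge1/a_*$, then $\tau\ge cK(\epsilon)$.

*Proof:* Divide the observations into two parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Consider the two experiments in which one part is $B$ and the other is divided into singleton classes.

In the experiment where $x$ is a class, give $x$ the mass $q_x/N$ and divide it into $d_x+2$ equal *shares*. Leave two shares at the initial vertex of $x$. For each revealed entry $\zeta_{x,y}$, put one share at the vertex where it was first evaluated. Let $w_v^1$ and $w_v^2$ be the expected masses at $v$ in the two experiments. By (12), $w=w^1+w^2$ is a probability vector.

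If all shares stayed at the initial vertices, we would have $w=p$. A share of $x$ can lie across a cut only if $Z_x$ has crossed it. Since $q_x\le3/2$ and there are two experiments,

$$|w(S)-p(S)|\le3m_S/N.\tag{15}$$

Thus $N\delta(w)\le3\tau$.

Now let $\mathcal S$ be a family of disjoint sets with $w(S)\le1/2$. For a heavy $S\in\mathcal S$, (15) gives $|w(S)-p(S)|\le p(S)/4$. Hence $p(S)\le2/3$ and $w(S)\le\frac54p(S)$. By Lemma 6, the heavy sets contribute at most $C\epsilon^2$ to $\sum_Sw(S)^2/m_S^2$.

At most $Np(S)+T_S$ different observations are ever present in $S$. In either experiment, $S$ therefore contains at most $3(Np(S)+T_S)^2$ shares. For light $S$, this number has expectation at most $Cm_S^2$ by (5). Let $\Sigma_S$ be the sum of the squares of the shares in $S$. Cauchy–Schwarz gives $w^i(S)^2\le Cm_S^2\,\mathbb E\Sigma_S$ in experiment $i$. As the sets are disjoint, (12) and (14) yield

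$$\sum_{S\text{ light}}\frac{w^i(S)^2}{m_S^2}\le\frac C{N^2}\sum_x\mathbb E\frac{q_x^2}{d_x+2}\le C\epsilon^2.$$

Together these bounds give $\Lambda(w)\le C\tau\epsilon$, and hence $K(\epsilon)\le C\tau$. □

Theorems 2 and 3 prove (4). Theorem 3 also holds for kernels with $r$ arguments, because averaging $h$ over the pairs in an $r$-tuple leaves $U_N$ unchanged. The order of the statistic therefore affects only the logarithmic factors.

### 4.2 Arbitrary messages

One might hope to do better by compressing or combining observations. We show that this fails in general when the local samples are large.

Let an observation consist of a role in $\{0,1,2\}$ and a string in $\{0,1\}^b$. The kernel is fixed and known to all. It equals $(-1)^{\langle x,y\rangle}$ for two strings $x,y$ with roles $1$ and $2$, and it is zero for all other pairs. At each ring, each endpoint may send *any* message of $2b$ bits. The clocks and coins are public.

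For $x,y\in(\{0,1\}^b)^m$, put $F(x,y)=\sum_{k,l}(-1)^{\langle x_k,y_l\rangle}$. The next lemma is a variant of the two-party bound of Gopalan et al. (2025). We give a short proof for long strings, using the partition into dense pieces from Göös et al. (2017).

**Lemma 7. (Variance on rectangles).** Let $b\ge100\log_2(2m)$, and let $(x,y)$ be uniform. Partition its range into at most $2^{mb/100}$ product sets, called rectangles. If $\varphi$ depends only on $y$ and on the rectangle containing $(x,y)$, then $\mathbb E(F-\varphi)^2\ge m^2/64$.

*Proof:* We may assume $|\varphi|\le m^2$. Rectangles of density at least $2^{-mb/50}$ cover at least half of the space. Fix such a rectangle $A\times B$.

As long as the remaining part $A'$ of $A$ contains at least half of $A$, choose a maximal, possibly empty, set $I$ of coordinates on which some value has probability at least $2^{-0.9b|I|}$ in $A'$. Remove the elements with this value as one *piece*. The density of $A'$ is at least $2^{-mb/50-1}$, so $0.1b|I|\le mb/50+1$ and hence $|I|\le m/2$. By maximality, any $j$ coordinates outside $I$ take each value with probability at most $2^{-0.9bj}$ in the piece.

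Treat $B$ in the same way. The products of pieces, over all these rectangles, cover at least $1/8$ of the space.

On one such product write $F-\varphi=F_0+g_1(x)+g_2(y)$. Here $F_0$ collects the terms in which neither coordinate is fixed, of which there are at least $m^2/4$, and $|g_1|\le m^2$, $|g_2|\le2m^2$.

Let $X,Y\in\{0,1\}^d$ be independent, with point probabilities at most $P$ and $P'$. The Hadamard matrix has norm $2^{d/2}$, so for functions $u,u'$ bounded by one,

$$\big|\mathbb E\,u(X)u'(Y)(-1)^{\langle X,Y\rangle}\big|\le\sqrt{2^dPP'}.\tag{16}$$

The product of two different terms of $F_0$ has the form $(-1)^{\langle(x_k,x_{k'}),(y_l,y_{l'})\rangle}$, $(-1)^{\langle x_k,y_l+y_{l'}\rangle}$ or $(-1)^{\langle x_k+x_{k'},y_l\rangle}$. A sum of two free coordinates has point probabilities at most $2^{-0.8b}$. So by (16), the product has mean at most $2^{-0.35b}$ in absolute value.

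After conditioning $g_1$ on $x_k$ and $g_2$ on $y_l$, (16) also gives $|\mathbb EF_0(g_1+g_2)|\le3m^42^{-0.4b}$. On this product of pieces, therefore,

$$\mathbb E(F-\varphi)^2\ge m^2/4-7m^42^{-0.35b}\ge m^2/8.\qquad\square$$

**Theorem 4. (Lower bound for arbitrary messages).** There is a universal constant $C_0$ such that the following holds. Let $\tau\ge1/a_*$, $b\ge C_0\log N$, and $N_v\ge C_0\tau a(\{v\})$ for all $v$. Suppose that a protocol runs for time $\tau$ and, on all data, gives every vertex an estimate of $U_N$ with root mean square error at most $\epsilon$. Then

$$\tau\ge\frac{c\,\Lambda(p)}{\epsilon\sqrt{\log N}}\ge\frac{c\,K(\epsilon)}{\sqrt{\log N}}.\tag{17}$$

*Proof:* The numbers $m_S=\tau a(S)$ satisfy $1\le m_S\le Np(S)/C_0$. Take a family attaining $\Lambda(p)$. Split it as in Lemma 6, and then according to $\lfloor\log_2m_S\rfloor$. This gives a family $\mathcal S$ of total mass at most $2/3$, whose $m_S$ agree within a factor two, and for which

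$$\sum_{S\in\mathcal S}\frac{p(S)^2}{m_S^2}\ge\frac{c\,\Lambda(p)^2}{\tau^2\log N}.\tag{18}$$

Let $m=\lceil800\max_{S\in\mathcal S}m_S\rceil$. If $C_0$ is large, then $3m\le Np(S)$ for all $S\in\mathcal S$.

Give each $S\in\mathcal S$ its own list $x^S$ of $m$ uniform strings with role 1. Give the rest of the network a list $y$ of $m$ uniform strings with role 2. All lists are independent. In each part, repeat the whole list as often as it fits, and give role 0 to the remaining observations. Then

$$U_N=\sum_{S\in\mathcal S}\gamma_SF(x^S,y),\qquad\gamma_S\ge\frac{p(S)}{6m^2}.$$

Let $\mathcal F$ be generated by the clocks, the coins, $y$, and all messages on edges leaving a set of $\mathcal S$. It determines the estimate of any vertex outside these sets. It constrains each $x^S$ only by requiring that $S$ produce the recorded outgoing messages from the recorded incoming ones. The lists $x^S$ are therefore independent given $\mathcal F$, and

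$$\epsilon^2\ge\sum_{S\in\mathcal S}\gamma_S^2\,\mathbb E\operatorname{Var}\big(F(x^S,y)\mid\mathcal F\big).$$

Fix $S$, and condition on the clocks, the coins and the lists of the other sets. With probability at least $1/2$, the cut of $S$ rings at most $2m_S$ times, and so carries at most $8m_Sb\le mb/100$ bits. These bits partition the pairs $(x^S,y)$ into at most $2^{mb/100}$ rectangles. Together with $y$, they determine all messages recorded in $\mathcal F$.

Lemma 7, applied to $\varphi=\mathbb E[F(x^S,y)\mid\mathcal F]$, gives $\mathbb E\operatorname{Var}(F(x^S,y)\mid\mathcal F)\ge m^2/128$. Hence $\epsilon^2\ge c\sum_Sp(S)^2/m^2$, and (18) gives the first inequality in (17). The second follows by taking $w=p$ in (3). □

### 4.3 Examples

Let all $N_v$ be equal and $\epsilon\ge1/N$. If some $w_v$ exceeds $1/2$, then $N\delta(w)\ge N/(6\Delta)$. Otherwise the singletons give $\Lambda(w)\ge1/(\Delta\sqrt n)$. So every network has $K(\epsilon)\ge1/(6\Delta\epsilon\sqrt n)$.

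- *Expanders and grids.* If $a(S)\ge c\sqrt{|S|}$ whenever $|S|\le n/2$, then $\Lambda(p)^2\le C/n$. For bounded $\Delta$, $K(\epsilon)$ is then of order $1/(\epsilon\sqrt n)$. Up to logarithms, the planar grid thus needs no more load than the complete graph with the same vertex rates. If $1/\rho_2$ is also bounded, Theorems 1 and 3 show that the time of $M$-gossip is optimal up to a constant factor for $1/n\le\epsilon\le1/(\sqrt n\log n)$.
- *The cycle with unit rates.* Here $\Lambda(p)\le1$. Every $w$ without an atom above $1/2$ gives some arc a mass in $[1/4,1/2]$. Hence $K(\epsilon)$ is of order $1/\epsilon$, and adding vertices does not help.
- *Moving the data.* Attach $\sqrt n/2$ paths of $\sqrt n$ vertices to distinct vertices of a bounded-degree expander with $n/2$ vertices. Take unit rates, $N_v=1$ and $\epsilon=1/n$. For $w=p$, the family of paths gives $\Lambda(p)/\epsilon\ge cn^{3/4}$. For $w$ uniform on the expander, both terms of (3) are $O(\sqrt n)$. So the infimum over $w$ cannot be dropped.

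## 5. CONCLUSION

The quantity $K(\epsilon)$ determines, up to logarithmic factors and the waiting time $1/a_*$, the load needed to compute a U-statistic of any fixed order on any network. Bounded memory forces the rate $1/\sqrt t$. With more memory, the random swaps of $U2$-gossip already give the rate $1/t$.

Some questions remain open:

- The bound on the running time contains the latency $D$. It is bounded on bounded-degree expanders and of the order of the diameter on grids and cycles, but we have not determined the optimal latency in general.
- $Z$-gossip needs to know the topology. We do not know whether a rule as local as $M$-gossip can attain $K(\epsilon)$ on every network.
- Theorem 4 assumes large local samples. With one observation per vertex, our lower bound covers only opaque observations.
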